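# Active Learning Across Budgets: A Round of Queries Is Worth a Factor of $e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hacohen, Dekel and Weinshall showed that low and high label budgets favor opposite querying strategies. We ask how much a strategy can gain over the whole learning curve if it never changes, or changes only a few times, and we give a sharp answer for Bayesian learning with an arbitrary prior. Consider a realizable problem with a priori uniform labels, scored by cross-entropy. Any batch strategy with $r$ rounds is $C$ times more label-efficient than random sampling on at most a fraction $er/C$ of the error levels. The geometric mean of its saving is at most $er$. Both bounds are tight. In particular, the best factor that one fixed sampling distribution can sustain along the curve is $e=2.718\ldots$ We also determine the optimal constant for noisy labels and general losses.

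## 1. Introduction

Active learning (AL) tries to reach a given error with fewer labels than random sampling needs. Which labels help depends on the budget. Hacohen, Dekel and Weinshall (2022), henceforth HDW, explained this with a mixture of two independently learned regions. Oversampling the easy region helps at first and hurts later, a behavior they call *undulating*. Their method TypiClust accordingly queries typical examples at low budgets.

Their first figure follows a fixed bias across all budgets, and shows a gain on one side and a loss on the other. Later work has mostly asked where the transition lies and what to do on either side (see App. A). We ask whether the gain must be paid for at all. *Can one strategy beat random sampling along the whole learning curve, and by what factor?*

We drop the assumption of independent regions, so that any label may carry information about any other. For a single query, the gain must be paid for in full: every example has the same value when summed over all budgets. For an entire sampling distribution this is false, and a fixed bias can win at every budget. Its average advantage is nevertheless at most $e$, whatever the dimension, the hypothesis class or the range of budgets. Each opportunity to change the strategy adds at most another $e$.

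### Summary of Contribution

i. A conservation law that extends the threshold test of HDW to arbitrary priors.

ii. A bound on the label savings of every $r$-round strategy, valid for each problem separately.

iii. Matching constructions for every number of rounds and every loss.

iv. Extensions to oracle-based pruning and to classification accuracy.

## 2. Theoretical Analysis

In §2.1 we define the model. In §2.2 we compute the value of one query. In §2.3 we bound the savings of an entire strategy, and in §2.4 we show that the bound cannot be improved. Logarithms are natural, and $|L|$ denotes Lebesgue measure.

### 2.1 Model Definition

A *problem* consists of a random target $\theta$, an input distribution $\mathcal D$ that does not depend on $\theta$, and label distributions $P(\cdot\mid x,\theta)$ on $k\ge2$ classes. Given the target and the inputs, labels are drawn independently. All spaces are standard Borel. An unlabeled pool or a self-supervised embedding may be regarded as part of the problem, by conditioning on it.

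Let $Z=(X,Y)$ be a fresh test example with $X\sim\mathcal D$. For a loss $\ell$, put $U(p)=\inf_a\sum_y p_y\,\ell(a,y)$. This function is concave, and we assume that it is finite, continuous and not affine.

**Definition 1 (Error score).** The error of the optimal learner given data $T$ is
$$\mathrm{Er}(T)=\mathbb E\,U\big(P(Y\in\cdot\mid X,T)\big).$$
The error score is $E(m)=\mathrm{Er}(S_m)$, where $S_m$ consists of $m$ labeled examples with i.i.d. inputs from $\mathcal D$.

By concavity, more data cannot increase $\mathrm{Er}$. The loss enters our results through the constant
$$\kappa=\sup\frac{U(P_Y)-\mathbb E\,U(P_{Y\mid W})}{I(W;Y)},$$
where the supremum is over joint laws of a label $Y$ and a finitely valued $W$ with $I(W;Y)>0$. Equivalently, $\kappa$ is the least number for which $\kappa H-U$ is concave, $H$ being Shannon entropy. When $\kappa<\infty$, Jensen's inequality gives, for any data $S$ and $T$,
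$$\mathrm{Er}(S)-\mathrm{Er}(S,T)\le\kappa\,I(Y;T\mid X,S)=\kappa\,I(Z;T\mid S).\tag{1}$$

Three cases are of particular interest.

- **Cross-entropy.** Here $U=H$ and $\kappa=1$.
- **Brier loss.** Here $U(p)=1-\|p\|_2^2$, which is also the 0–1 error of the Gibbs classifier that samples its prediction from the posterior. Again $\kappa=1$. Indeed, $\sum_y v_y^2/p_y\ge\|v\|_1^2\ge2\|v\|_2^2$ whenever $\sum_y v_y=0$, with equality for two equally likely classes.
- **0–1 error of the Bayes classifier.** Here $U(p)=1-\max_y p_y$ and $\kappa=\infty$, since a hint of bias $\delta$ about a fair bit gains $\delta$ and carries information $O(\delta^2)$. Section 3 treats this case.

We call a problem **balanced** if labels are determined by $(x,\theta)$, every label is a priori uniform, and $E(\infty)=0$ under cross-entropy. Uniformity holds whenever the prior is invariant under renaming the classes. The last condition is the realizability assumption of HDW.

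**Definition 2 ($r$-round strategy).** A strategy $A$ has batch sizes $b_1,\dots,b_r$, the last possibly infinite. In round $i$ it draws a sequence of $b_i$ inputs and then receives their labels. Conditionally on the examples of earlier rounds, this sequence is independent of $\theta$ and *stationary*, meaning that all its windows of a given length have the same law. We write $T_m$ for the first $m$ labeled examples (all of them, if there are fewer), and $E_A(m)=\mathrm{Er}(T_m)$.

Any finite batch becomes stationary when it is shuffled. Thus every batch AL method is covered, including TypiClust and uncertainty sampling, provided that each batch is labeled in random order. Sampling i.i.d. from a fixed biased distribution is a one-round strategy.

**Definition 3 (Speedup).** An *error level* is a number $\varepsilon\in(E(\infty),E(0))$. Let $m(\varepsilon)$ and $m_A(\varepsilon)$ be the least budgets at which $E$ and $E_A$, respectively, are at most $\varepsilon$. The speedup is
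$$s(\varepsilon)=m(\varepsilon)/m_A(\varepsilon),$$
with $s(\varepsilon)=0$ if $A$ never reaches $\varepsilon$.

### 2.2 Deriving the Value of a Query

In this subsection the loss is cross-entropy. Let $y_x$ be a fresh label of $x$. Its uncertainty at budget $m$ is $E_x(m)=H(y_x\mid S_m)$. Its value is the reduction in test error that it brings, $V_x(m)=\mathrm{Er}(S_m)-\mathrm{Er}(S_m,y_x)$.

**Theorem 1 (Conservation of value).** *In every problem, $V_x(m)=E_x(m)-E_x(m+1)$. In a balanced problem, for $\mathcal D$-almost every $x$ and every $m_0$,*
$$\sum_{m<m_0}V_x(m)=\ln k-E_x(m_0),\qquad \sum_{m\ge m_0}V_x(m)=E_x(m_0).$$

*Proof.* Both sides of the first identity equal $I(y_x;Z\mid S_m)$. On the left $Z$ is the test example, and on the right it is the next training example. The sums telescope. In a balanced problem $E_x(0)=\ln k$, and $\int E_x(\infty)\,d\mathcal D(x)=E(\infty)=0$. ∎

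The threshold test of HDW amounts to oversampling the region whose error is currently falling faster. Theorem 1 shows that this test needs no independence between regions.

The theorem also makes "opposite strategies" literal. Wherever the boundary $m_0$ is placed, the ranking of examples by total low-budget value is the reverse of their ranking by total high-budget value. The latter is their ranking by uncertainty at $m_0$. Moreover, the advantage of a query over a random query sums to zero over all budgets.

One might therefore expect every fixed bias to lose somewhere. This is false.

**Example: rows and columns.** Let $\theta$ be a uniform $n\times n$ matrix over $\mathbb F_2$, with $n\ge2$ and $k=2^n$. Each nonzero $a\in\mathbb F_2^n$ gives a column input with label $\theta a$ and a row input with label $\theta^\top a$. The test distribution is uniform on column inputs. Strategy $A$ samples row inputs uniformly. The problem is balanced.

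Let $R$ be the rank of $m$ independent uniform nonzero vectors. Column queries determine $\theta a$ if $a$ is in their span, and otherwise leave it uniform. Row queries confine every $\theta a$ to an affine subspace of codimension $R$, on which it is uniform. Hence
$$\frac{E(m)}{\ln k}=1-\mathbb E\,\frac{2^R-1}{2^n-1},\qquad \frac{E_A(m)}{\ln k}=1-\mathbb E\,\frac Rn.\tag{2}$$
By strict convexity of $2^R$, we have $E_A(m)<E(m)$ for **every** $m\ge1$.

### 2.3 Speedups Analyzed

What remains true for arbitrary strategies is a bound on the area between the two learning curves, drawn on a logarithmic budget axis.

**Theorem 2 (Speedup bound).** *For every problem, every loss with $\kappa<\infty$, every $r$-round strategy and every $\lambda>0$,*
$$\int_0^\infty\big[E(\lfloor t\rfloor)-E_A(\lfloor\lambda t\rfloor)\big]_+\frac{dt}{t}\le\lambda r\kappa\ln k.\tag{3}$$
*Consequently, every measurable set $L$ of error levels with $|L|>0$ satisfies*
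$$\boxed{\ \exp\Big(\frac1{|L|}\int_L\ln s(\varepsilon)\,d\varepsilon\Big)\le\frac{e\,r\,\kappa\ln k}{|L|}\ }\tag{4}$$
*In particular, $|\{s\ge C\}|\le er\kappa\ln k/C$ for every $C>0$.*

*Proof.* Draw the random sample independently of the run of $A$, given $\theta$. Since $\mathrm{Er}(T_m)\ge\mathrm{Er}(S_n,T_m)$, inequality (1) gives
$$[E(n)-E_A(m)]_+\le\kappa\,I(Z;T_m\mid S_n).$$
Lemma 2 in App. B bounds the integral of the right side and yields (3).

A level $\varepsilon$ satisfies $E_A(\lfloor\lambda t\rfloor)\le\varepsilon<E(\lfloor t\rfloor)$ exactly when $m_A(\varepsilon)/\lambda\le t<m(\varepsilon)$. Under $dt/t$, this range has measure $[\ln(\lambda s(\varepsilon))]_+$. Tonelli's theorem and (3) therefore give
$$\int_L\ln(\lambda s(\varepsilon))\,d\varepsilon\le\lambda r\kappa\ln k.$$
Choosing $\lambda=|L|/(r\kappa\ln k)$ proves (4). For the last claim, take $L=\{s\ge C\}$. ∎

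**Corollary 1 (Balanced problems).** *In a balanced problem, the geometric mean of the speedup over all error levels is at most $er$ for cross-entropy. For the 0–1 error of the Gibbs classifier it is at most $er\frac{k}{k-1}\ln k$, which is below $3.77r$ for binary labels.*

*Proof.* The error levels fill an interval of length $\ln k$ in the first case. In the second case the length is $1-1/k$, because $1-\|p\|_2^2\le H(p)$ forces $E(\infty)=0$. ∎

These bounds are consistent with the familiar large savings of AL at very small error. They say that large savings are confined to a small set of error levels.

### 2.4 Simple Classification Models

Reweighting independent regions cannot produce the factor $e$. Consider the mixture model of HDW with any number of regions, test probabilities $p_i$ and sampling shares $q_i$. Suppose that the regional error scores $E_i$ decrease continuously from $\ln k$ to $0$. Integrating over levels as above,
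$$\sum_i p_i\int_0^\infty[E_i(p_it)-E_i(\lambda q_it)]_+\frac{dt}t=\ln k\sum_i p_i\Big[\ln\frac{\lambda q_i}{p_i}\Big]_+\le\frac{\lambda\ln k}{e}.$$
This improves (3) by a factor of $e$, so the geometric mean speedup in that model is at most $1$. For general problems, however, the constant in Theorem 2 is exact.

**Theorem 3 (Tightness).** *Fix $r\ge1$.*

*(i) For cross-entropy and every $C>0$,*
$$\sup\frac{|\{s\ge C\}|}{\ln k}=\min\Big\{1,\frac{er}{C}\Big\},$$
*where the supremum is over balanced problems and $r$-round strategies. It is unchanged if we require binary labels. It is also unchanged if we instead require i.i.d. sampling within each round.*

*(ii) For every $k\ge2$ and every loss, including those with $\kappa=\infty$,*
$$\sup\ C\,|\{s\ge C\}|=e\,r\,\kappa\ln k,$$
*where the supremum is over problems, $r$-round strategies and $C>0$.*

*In both parts it suffices to use finite problems, and strategies that ignore the observed labels and query only inputs of positive test probability.*

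The proof is in App. C. With $r=1$, part (i) gives, for every $\eta>0$, one fixed distribution that is $e-\eta$ times more efficient than random sampling on all but a fraction $\eta$ of the error levels. The constructions also show that the bound $er$ in Corollary 1 is tight (App. C.3).

## 3. Consequences for Query Selection

**Equal batches.** Lemma 2 allows $r$ in Theorem 2 to be replaced by $\sum_i b_i/(b_1+\dots+b_i)$. For equal batches this is the harmonic number $1+\frac12+\dots+\frac1r$. With five equal rounds, as in the experiments of HDW, the constant $er$ becomes less than $6.21$.

**Choosing a strategy by budget.** Hacohen and Weinshall (2023) choose between strategies according to the budget regime. Suppose that we hold $r$ one-round strategies, and use the best one from scratch at each budget. Summing (3) over them shows that Theorem 2 holds for this combination too. A fixed low-budget distribution and a fixed high-budget distribution together give a geometric mean speedup of at most $2e$, in a balanced problem under cross-entropy.

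**Selection by an oracle.** Data pruning often uses a score that depends on the target itself, as in the oracle experiment of HDW and in Sorscher et al. (2022). Suppose that the inputs of each round are i.i.d. given $\theta$ and the past, with density at most $1/f$ relative to $\mathcal D$. This includes keeping the best-scoring fraction $f$ of the data. Theorem 2 then holds with $\ln(k/f)$ in place of $\ln k$ (App. B).

**Accuracy of the Bayes classifier.** Theorem 3(ii) rules out a bound of order $1/C$ for this loss. The correct order is $C^{-1/2}$, up to a logarithmic factor.

**Corollary 2 (Accuracy).** *For the 0–1 error of the Bayes classifier and $M\ge C>0$, every $r$-round strategy satisfies*
$$\big|\{\varepsilon:\ s(\varepsilon)\ge C,\ m(\varepsilon)\le M\}\big|\le\sqrt{\frac{er\ln k}{2C}\,\ln\frac{eM}{C}}.$$

*Proof.* Let $L$ be the set on the left, take $\lambda=e/C$, and let $\gamma(t)$ be the positive part appearing in (3). Each $\varepsilon\in L$ has $C\le m(\varepsilon)\le M$, and lies between the two curves for all $t\in[m(\varepsilon)/e,m(\varepsilon))$. Hence $|L|\le\int_{C/e}^M\gamma(t)\,dt/t$.

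The function $\max_y p_y$ is 1-Lipschitz in total variation. Pinsker's and Jensen's inequalities therefore give $\gamma(t)^2\le\frac12I(Z;T_{\lfloor\lambda t\rfloor}\mid S_{\lfloor t\rfloor})$. Now apply Cauchy–Schwarz and Lemma 2. ∎

Conversely, take the construction for Theorem 3(ii) with a fair bit and a hint of bias $\delta\to0$. It gives $|\{s\ge C\}|\ge(1-o(1))\sqrt{er\ln2/(2C)}$ with $C\to\infty$.

## 4. Summary and Discussion

The need to change strategy with the budget holds well beyond mixtures of independent regions. In every balanced problem under cross-entropy, saving a factor $C$ along the whole learning curve takes at least $C/e$ rounds, and the constant is optimal. A fixed bias need not undulate, but its average advantage is bounded.

Our baseline is random sampling with the optimal learner for a correctly specified prior. A deep network may use random examples inefficiently, so its measured gains from AL can exceed these bounds. Also, rerunning a method such as TypiClust from scratch at each budget defines many strategies, and does not count as a single round.

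One case remains open. Our i.i.d. constructions approach $e$ only as the number of classes grows, while our binary constructions use dependent queries. We do not know the optimal constant for i.i.d. sampling with a fixed number of classes.

# Appendix

## A. Related Work

### A.1 Budget Regimes and Limits of Selection

HDW and Hacohen and Weinshall (2023) analyze two independent regions. Medvedev et al. (2025) optimize mixture proportions for a given budget, and show that a mismatch with the test proportions generically helps. Sorscher et al. (2022) find an easy-to-hard transition for the perceptron. Machnio et al. (2026) show that the dominant term of a generalization bound can change along an AL trajectory. Covert et al. (2024) model how the value of an example varies with sample size, and Kath et al. (2026) study a speed-up factor as an empirical metric.

Earlier impossibility results have a different form. Hanneke and Yang (2015) give minimax label complexities at a prescribed accuracy. Sugiyama and Uchida (2026) give rate–distortion bounds, also at a prescribed accuracy. Ayed and Hayou (2023) show that score-based pruning can make empirical risk minimization inconsistent. We know of no earlier bound on the speedup across a learning curve that holds for every prior and is independent of the range of budgets.

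### A.2 Information-Theoretic Tools

Chain-rule bounds for Bayesian learning curves appear in Haussler et al. (1994) and Xu and Raginsky (2022). That method gives $E(n)-E_A(m)\le\kappa m\ln k/n$ for a single pair of budgets. It does not bound the average speedup, since it permits $E_A(m)=E(Cm)$ for any $C$ when $E$ decreases slowly enough in $\ln m$. Lemma 2 charges all scales to one allowance of $\ln k$ per round.

Our $V_x$ is the expected predictive information gain of Bickford Smith et al. (2023), averaged over training sets. Mindermann et al. (2022) also exchange the roles of a candidate and of held-out data. The telescoping in Theorem 1 parallels the area theorem of coding theory (Ashikhmin et al., 2004). For smooth proper losses, $1/\kappa$ is the mixability constant (van Erven et al., 2012).

The matrix example exploits the failure of mutual information matrices to be positive semidefinite, a phenomenon shown by Jakobsen (2014). Lemma 4 uses the standard soft-covering argument (see Hayashi, 2006). The geometric scales in Lemma 3 resemble those of online bidding, where $e$ also arises (Chrobak et al., 2008).

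## B. Speedup Bound: Lemmas and Proofs

Throughout, the random sample, the test example and the run of $A$ are independent given $\theta$. Let $\mathcal H_i$ denote the examples preceding round $i$, and let $B_{i,j}$ denote the first $j$ examples of that round. Define
$$g_i(n,j)=I(\theta;B_{i,j}\mid S_n,\mathcal H_i).$$

**Lemma 1.** *For every round $i$ and every $n\ge0$:*

*(a) $g_i(n,j)-g_i(n+1,j)=I(Z;B_{i,j}\mid S_n,\mathcal H_i)\ge0$.*

*(b) For $1\le j\le b_i$, the ratio $g_i(n,j)/j$ is nonincreasing in $j$ and is at most $\ln k$.*

*Proof.* (a) Expand $I(\theta,Z;B_{i,j}\mid S_n,\mathcal H_i)$ in both orders. Taking $\theta$ first gives $g_i(n,j)$, because $Z$ is independent of all other data given $\theta$. Taking $Z$ first gives $I(Z;B_{i,j}\mid S_n,\mathcal H_i)+g_i(n+1,j)$, because $(S_n,Z)$ is a random sample of size $n+1$.

(b) Let $(x_j,y_j)$ be the $j$-th example of the round. Given $\mathcal H_i$ and $x_1,\dots,x_{j-1}$, the input $x_j$ is independent of $(\theta,S_n,y_1,\dots,y_{j-1})$. Therefore
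$$\delta_j:=g_i(n,j)-g_i(n,j-1)=H(y_j\mid x_j,B_{i,j-1},S_n,\mathcal H_i)-H(y_j\mid x_j,\theta).$$
By stationarity, the last term does not depend on $j$. For $j\ge2$, dropping $(x_1,y_1)$ from the conditioning can only increase the first term. By stationarity again, doing so turns it into the first term of $\delta_{j-1}$. Thus $\ln k\ge\delta_1\ge\delta_2\ge\cdots$. Since $g_i(n,0)=0$, the ratio in (b) is the running average of this sequence. ∎

**Lemma 2.** *For every $\lambda>0$,*
$$\int_0^\infty I(Z;T_{\lfloor\lambda t\rfloor}\mid S_{\lfloor t\rfloor})\frac{dt}t\le\lambda\ln k\sum_{i=1}^r\rho_i\le\lambda r\ln k,$$
*where $\rho_i=b_i/(b_1+\dots+b_i)$, read as $1$ when $b_i=\infty$.*

*Proof.* Let $j_i(t)$ count the examples of round $i$ among the first $\lfloor\lambda t\rfloor$. The share of a round in the data is largest when that round ends, so $j_i(t)\le\rho_i\lambda t$. If $j_i(t)>0$, then all earlier rounds are complete.

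Extend $g_i$ to real first arguments by linear interpolation. For non-integer $t$, the chain rule and Lemma 1(a) give
$$I(Z;T_{\lfloor\lambda t\rfloor}\mid S_{\lfloor t\rfloor})=\sum_i-\partial_1g_i(t,j_i(t)).$$
The $i$-th term vanishes while $j_i(t)=0$. On the remaining half-line, define
$$u_i(t)=\frac{g_i(t,j_i(t))}{j_i(t)}\in[0,\ln k].$$
This function is nonincreasing between the jumps of $j_i$, by Lemma 1(a). At those jumps it can only move down, by Lemma 1(b). Hence $\int-u_i'(t)\,dt\le\ln k$. For almost every $t$ in the half-line,
$$\frac{-\partial_1g_i(t,j_i(t))}{t}=\frac{j_i(t)}{t}\,\big(-u_i'(t)\big)\le\lambda\rho_i\,\big(-u_i'(t)\big).$$
Integrate and sum over $i$. ∎

**Selection by an oracle.** In the setting of Section 3, only Lemma 1(b) needs a new proof. The examples $z_j=(x_j,y_j)$ of a round are now i.i.d. given $(\theta,\mathcal H_i)$. Suppress the conditioning on $(S_n,\mathcal H_i)$. For $j\ge2$,
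$$\delta_j=I(\theta;z_j\mid z_1,\dots,z_{j-1})\le I(\theta,z_1;z_j\mid z_2,\dots,z_{j-1})=I(\theta;z_j\mid z_2,\dots,z_{j-1})=\delta_{j-1}.$$
Moreover, $I(\theta;x_1)$ is at most the expected KL divergence of the sampling distribution from $\mathcal D$, which is at most $\ln(1/f)$. Thus $\delta_1\le\ln(k/f)$, and the rest of the argument is unchanged.

## C. Error Scores of the Extremal Models

We start from problems in which random sampling learns nothing until a threshold, while a fixed strategy progresses linearly. We then mix copies of them at many scales.

Consider finite problems $\Pi_n$, each equipped with a one-round strategy with an infinite batch. Let $\Delta_n=E(0)-E(\infty)>0$. Let $F_n(m)$ and $G_n(m)$ be the error reductions, divided by $\Delta_n$, achieved by $m$ random labels and by $m$ labels of the strategy. Both are nonnegative and nondecreasing, and $F_n\le1$.

**Definition 4 (Threshold family).** The family has *threshold $\Lambda>0$* if, for some integers $\tau_n\to\infty$,
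$$F_n(\lfloor u\tau_n\rfloor)\to0\quad(0<u<\Lambda),\qquad \liminf_n G_n(\lfloor u\tau_n\rfloor)\ge\min\{u,1\}\quad(u>0).$$

### C.1 A Mixture over Scales

**Lemma 3.** *Let $\Pi_n$ have threshold $\Lambda$, and let $0<\phi<\min\{1,er\Lambda/C\}$. For all large $n$, there are a finite mixture of independent copies of $\Pi_n$ and an $r$-round strategy with $|\{s\ge C\}|\ge\phi\Delta_n$. The strategy ignores labels. It is i.i.d. within rounds if the strategy of $\Pi_n$ is i.i.d.*

*Proof.* **Parameters.** Choose $\phi'\in(\phi,1)$ with $C\phi'<er\Lambda$. For an integer $d\ge2$, put $\beta=1+1/d$. Then $\sum_{l\ge1}\beta^{-l}=d$, and $\beta^{d-1}\to e$ as $d\to\infty$. We can therefore choose $d$, and then an integer $h\ge d$, such that
$$\sum_{l=1}^h\beta^{-l}>d-1,\qquad \frac{r\Lambda\beta^{d-1}}{\phi'(1+r\beta^{-h})}>C.\tag{5}$$
Finally, choose an integer $w$ so large that $K=\lceil rw/\phi'\rceil$ satisfies $r(w-2h)/K>\phi$. None of these parameters depends on $n$.

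**Problem.** There are $K$ layers, each of test probability $1/K$. Layer $j$ consists of $N_j=d^K\beta^j$ equally likely copies of $\Pi_n$; this number is an integer. All copies have disjoint inputs and independent targets. The mixture has the same $E(0)$ and $E(\infty)$ as $\Pi_n$, and it is balanced if $\Pi_n$ is.

**Strategy.** Give each copy its own independent stream of queries, drawn from the strategy of $\Pi_n$. Round $i$ serves the layers $(i-1)w<j\le iw$ and has $wN_{iw}\tau_n$ queries. For each query, choose one of these layers uniformly, choose a copy in it uniformly, and take the next input of that copy's stream.

Each round is stationary, because advancing one of several independent stationary streams preserves their joint law. It is also independent of the targets and of the earlier rounds.

Conditionally on the sequence of selected copies, the data of different copies are independent. The error of the mixture is thus the weighted average of the errors of its copies, each evaluated at its own number of queries. The same holds for random sampling. The number of copies is fixed, so all these counts obey the law of large numbers as $n\to\infty$.

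**Comparison.** Fix a round $i$ and a layer $j$ with $(i-1)w+h<j\le iw-h$. Stop the strategy $wN_j\tau_n$ queries into round $i$. Its total budget is then
$$w\tau_n\Big(N_j+\sum_{i'<i}N_{i'w}\Big)\le wN_j\tau_n(1+r\beta^{-h}).$$
With probability tending to one, each copy in layers $1,\dots,j$ has received at least $(1-o(1))\tau_n$ queries. Likewise, for $1\le l\le h$, each copy in layer $j+l$ has received $(\beta^{-l}+o(1))\tau_n$ queries. The fraction of $\Delta_n$ removed therefore has limit inferior at least
$$\frac1K\Big(j+\sum_{l=1}^h\beta^{-l}\Big)>\frac{j+d-1}{K}.$$

Now give random sampling $\lfloor uKN_{j+d-1}\tau_n\rfloor$ labels, where $u<\Lambda$. With probability tending to one, each copy in layers $j+d-1,\dots,K$ receives at most $(u+o(1))\tau_n$ of them. The fraction removed therefore has limit superior at most $(j+d-2)/K$.

Fix $v$ strictly between $(j+d-2)/K$ and $(j+d-1)/K$. Letting $u\uparrow\Lambda$, and using $K/w\ge r/\phi'$ and (5), we obtain
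$$\liminf_n\ s\big(E(0)-v\Delta_n\big)\ge\frac{\Lambda K\beta^{d-1}}{w(1+r\beta^{-h})}>C.$$
As $i$ and $j$ vary, these intervals of $v$ are disjoint and have total length $r(w-2h)/K>\phi$. Fatou's lemma completes the proof. ∎

### C.2 Three Threshold Families

**Lemma 4.** *The following families exist, and their strategies query only inputs of positive test probability.*

*(a) For cross-entropy: balanced problems with threshold $1$ and i.i.d. strategies.*

*(b) For cross-entropy: balanced binary problems with threshold $1$.*

*(c) For any loss and any finite pair $(W,Y)$ with $\Delta:=U(P_Y)-\mathbb E\,U(P_{Y\mid W})>0$: problems with $\Delta_n\to\Delta$ and threshold $\Lambda=\ln k/I(W;Y)$.*

*Proof.* **(a) Rows and columns.** Use the example of §2.2 with $\tau_n=n$. Let $u<1$ and $m=\lfloor un\rfloor$. By (2), $F_n(m)\le2^{m-n}\to0$. Also $\Pr(R<m)\le\sum_{i<m}2^{i-n}\to0$, so $G_n(m)\to u$. Monotonicity handles $u\ge1$.

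**(b) Parities.** The target consists of $n$ independent uniform secrets $\sigma_1,\dots,\sigma_n\in\mathbb F_2^n$. A test input is a uniform pair $(i,a)$ with $a\ne0$, and its label is $\langle a,\sigma_i\rangle$. Put $\tau_n=n^2$.

The strategy cycles through the $n^2$ coordinates of the target, secret by secret, from a uniformly random starting position. This sequence is stationary. After $m\le n^2$ queries, at least $m/n-2$ secrets are completely known. Hence
$$G_n(m)\ge m/n^2-2/n.\tag{6}$$
With $\lfloor un^2\rfloor$ random labels, a given secret receives $(u+o(1))n$ of them in probability. If $u<1$, a fresh test vector lies outside their span with probability tending to one. Thus $F_n(\lfloor un^2\rfloor)\to0$.

**(c) Random codes.** The target consists of $n$ independent uniform secrets in $[k]^n$. A test input is a pair $(i,c)$, where $i$ is uniform and $c$ is an independent random function on $[k]^n$ with i.i.d. values of law $P_W$. Its label has law $P_{Y\mid W=c(\sigma_i)}$. Add $n^2$ inputs whose labels are the coordinates of the secrets. Use the cyclic strategy of (b) on them, with $\tau_n=n^2$.

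Since $I(W;Y)>0$, two distinct values of a secret give different label laws with positive probability over $c$. Random sampling therefore identifies the target in the limit. Hence $E(\infty)=\mathbb E\,U(P_{Y\mid W})$, and (6) holds again.

Now consider one secret $\sigma$ and $m=\lfloor un\rfloor+1$ random examples $(c_l,y_l)$ for it, where $u<\Lambda$. Put
$$D=\mathbb E\ln\frac{P(y_1,\dots,y_m\mid c_1,\dots,c_m)}{\prod_lP_Y(y_l)}=\mathbb E\ln\Big(k^{-n}\sum_{\sigma'}\prod_l\frac{P_{Y\mid W}(y_l\mid c_l(\sigma'))}{P_Y(y_l)}\Big).$$
Condition on $\sigma$, the values $c_l(\sigma)$ and the labels. Each product with $\sigma'\ne\sigma$ then has mean one. Jensen's inequality gives
$$D\le\mathbb E\ln(1+k^{-n}e^{\xi}),\qquad \xi=\sum_l\ln\frac{P_{Y\mid W}(y_l\mid c_l(\sigma))}{P_Y(y_l)}.$$
The summands of $\xi$ are bounded and i.i.d. with mean $I(W;Y)$, and $uI(W;Y)<\ln k$. By Hoeffding's inequality, there is $\eta>0$ such that $\xi\le n(\ln k-\eta)$ except with exponentially small probability. Since always $\xi=O(n)$, it follows that $D\to0$.

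By the chain rule, $D$ is the sum of the expected KL divergences from $P_Y$ of the predictive distributions after $0,\dots,m-1$ examples. The first and last of these distributions therefore converge to $P_Y$ in probability. By continuity of $U$, the errors after $0$ and after $\lfloor un\rfloor$ examples both tend to $U(P_Y)$. Thus $\Delta_n\to\Delta$. Since $u<\Lambda$ was arbitrary, the law of large numbers for the number of examples per secret gives $F_n(\lfloor un^2\rfloor)\to0$ for all $u<\Lambda$.

**Positive test probability.** In (a) and (c), move a total test probability of $\tau_n^{-2}$ onto the queried inputs. A random sample of size $O(\tau_n)$ is unaffected with probability $1-o(1)$, and the target remains identifiable. The range of $U$ has length $O(\Delta_n)$ in both cases. All the relevant errors therefore change by $o(\Delta_n)$, which preserves the limits. The problems in (a) remain balanced. ∎

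### C.3 Proof of Theorem 3

The upper bounds follow from Theorem 2. For (i), apply Lemma 3 to families (a) and (b), for which $\Lambda=1$ and $\Delta_n=\ln k$.

For (ii), apply Lemma 3 to family (c) with $C=er\Lambda$. Letting $n\to\infty$ and then $\phi\uparrow1$ shows that the supremum is at least
$$er\Lambda\Delta=er\ln k\cdot\frac{U(P_Y)-\mathbb E\,U(P_{Y\mid W})}{I(W;Y)}.$$
Taking the supremum over $(W,Y)$ gives $er\kappa\ln k$. ∎

**Tightness of the geometric mean.** Fix $C<er$ and $\eta\in(0,1)$, and take a strategy from part (i) with $s\ge C$ on a fraction $\phi$ of the levels. We must prevent the remaining levels from lowering the mean.

Make the last round infinite and lengthen the others by the factor $1/(1-\eta)$, rounding up. At each step, query a fresh input from $\mathcal D$ with probability $\eta$, and otherwise proceed as before. The rounds remain stationary, and remain i.i.d. if they were. The proof of Lemma 3 now gives $s\ge(1-\eta)C$ on a fraction $\phi$ of the levels, for large $n$.

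Consider any level $\varepsilon=(1-v)\ln k$ with $0<v<1$, and put $j=\lceil vK\rceil$. In families (a) and (b), $F_n(\lfloor u\tau_n\rfloor)\to1$ for $u>1$, since $(u+o(1))n$ random vectors span $\mathbb F_2^n$ with probability tending to one. The inserted random queries therefore reach $\varepsilon$ within a budget of $(1+o(1))KN_j\tau_n/\eta$. Random sampling needs at least $(1-o(1))KN_j\tau_n$. Thus $\liminf_n s\ge\eta$ at every fixed $v$.

To pass to the limit in the integral, we need an integrable lower bound on $\ln s$. Let $\tau=KN_K\tau_n$. Until a secret (or matrix) is identified, each random query for it raises the rank with probability at least $1/2$. Markov's inequality therefore gives $m_A(\varepsilon)\le\lceil2\tau/(\eta(1-v))\rceil$. Also $F_n(m)\le m/\tau_n$, because $(2^R-1)/(2^n-1)\le R/n$, and so $m(\varepsilon)\ge v\tau_n$. Hence $s\ge c\,v(1-v)$ for a constant $c>0$ independent of $n$.

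Fatou's lemma now shows that the geometric mean has limit inferior at least $((1-\eta)C)^{\phi}\eta^{1-\phi}$, provided $\eta\le(1-\eta)C$. Let $\phi\uparrow1$, then $\eta\downarrow0$, and finally $C\uparrow er$. This proves that the bound $er$ in Corollary 1 is tight. ∎
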